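# A Short Proof of the L₂ Rate of Convergence for Hazard Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kooperberg, Stone and Truong estimated the best functional ANOVA approximation to a conditional log-hazard function by maximum likelihood over sums of tensor product splines. A short proof is given of their theorem that the estimate and each of its components have $L_2$ error $O_P(J^{-p}+\sqrt{J^d/n})$. Here $n$ is the sample size, $J$ is the dimension of the univariate spline space, and each component involves at most $d$ variables. Their boundedness conditions on the survival and censoring distributions are retained. The target components are assumed $p$-smooth with $p\ge d/2$, the splines have degree at least $p-1$, and $J^{2d}=o(n)$. The proof uses the variance of a sample mean, one inequality for the exponential function and one induction over the components. The standard bound for spline approximation is quoted; no result from the theory of spline estimation is used.

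KEY WORDS: ANOVA decomposition; Censored data; Convexity; Tensor product splines.

## 1. Introduction

Consider a survival time $T\ge0$, a censoring time $C\ge0$ and a vector $\mathbf X$ of $M$ covariates, with $T$ independent of $C$ given $\mathbf X$. One observes $\mathbf X$, $Y=\min(T,C)$ and $\delta=\mathrm{ind}(T\le C)$. Write $f(t|\mathbf x)$ and $\bar F(t|\mathbf x)$ for the conditional density and survival function of $T$, and $\bar F_C(t|\mathbf x)$ for the conditional survival function of $C$. The conditional hazard is $\lambda=f/\bar F$.

In the model of Cox (1972), $\log\lambda$ is a function of $t$ plus a linear function of $\mathbf x$. Functional ANOVA models also allow nonlinear effects, interactions and effects that change with time. With two covariates, one might approximate $\log\lambda$ by
$$
\alpha^*(t|\mathbf x)=\alpha^*_\emptyset+\alpha^*_0(t)+\alpha^*_1(x_1)+\alpha^*_2(x_2)+\alpha^*_{01}(t,x_1)+\alpha^*_{12}(x_1,x_2),
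$$
where each term is orthogonal to the functions of any proper subset of its variables. Kooperberg, Stone and Truong (1994), hereafter KST, fit such models by maximum likelihood with splines. Their main result is their Theorem 3. Under the conditions recalled in Section 2, it gives a rate of convergence for the fit and for each of its terms that is governed by the largest number $d$ of variables in a term. The function $\log\lambda$ itself need not have the specified form.

The present paper proves that theorem, under the same or slightly weaker conditions, in two steps. First, the likelihood is expanded about $\alpha^*$, where the score has mean zero. The remainder satisfies
$$
e^x-1-x\ge \frac{x^2}{2+|x|}\qquad\text{for all real }x,
$$
and this turns the defining property of the estimate into a quadratic inequality for its error. No preliminary localization is needed, and no maximizer of the expected log-likelihood over the spline space is introduced. Second, the errors of the components are shown to satisfy a triangular system of inequalities, which is solved from the top down.

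Sections 2.1–2.3 set out the model and the conditions, and Section 2.4 states the results. Section 2.5 compares the argument with earlier ones and identifies the borrowed ideas. Section 3 contains the proofs.

## 2. Statement of Results

### 2.1. Preliminaries

As in KST, time is scaled so that follow-up ends at 1, and $\mathbf X$ has a density $f_{\mathbf X}$ on $[0,1]^M$. Functions of $\mathbf z=(z_0,\dots,z_M)=(t,\mathbf x)$ are considered on $\mathcal Z=[0,1]^{M+1}$. We write $\|\cdot\|_\infty$ for the supremum norm on $\mathcal Z$, $\|\cdot\|_2$ for the Lebesgue $L_2$ norm, and $\rho(a)=\int a\,d\rho$ for a measure $\rho$.

Fix a collection $\mathcal S$ of subsets of $\{0,\dots,M\}$ that contains every subset of each of its members, and suppose $d=\max_{s\in\mathcal S}\#(s)\ge1$. Let $H_s$ consist of the functions of $(z_j)_{j\in s}$ alone, so that $H_\emptyset$ consists of the constants, and put $H=\sum_{s\in\mathcal S}H_s$.

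### 2.2. Expected Log-Likelihood Function

Let $(Y_i,\delta_i,\mathbf X_i)$, $1\le i\le n$, be independent copies of $(Y,\delta,\mathbf X)$. They determine a measure of observed failures and a measure of time at risk:
$$
\nu_n(a)=\frac1n\sum_i\delta_i\,a(Y_i|\mathbf X_i),\qquad
\mu_n(a)=\frac1n\sum_i\int_0^{Y_i}a(t|\mathbf X_i)\,dt .
$$
By conditional independence, the means $\nu=E\nu_n$ and $\mu=E\mu_n$ have densities $f\bar F_Cf_{\mathbf X}$ and $\bar F\bar F_Cf_{\mathbf X}$. The log-likelihood of a candidate log-hazard $a$, divided by $n$, and its expectation are
$$
\ell(a)=\nu_n(a)-\mu_n(e^a),\qquad \Lambda(a)=\mu(a\lambda-e^a).
$$
For bounded $a$ we have $\Lambda(a)=\nu(a)-\mu(e^a)$.

The theoretical and empirical inner products of KST are $\langle a_1,a_2\rangle=\nu(a_1a_2)$ and $\langle a_1,a_2\rangle_n=\nu_n(a_1a_2)$. The corresponding norms are $\|\cdot\|$ and $\|\cdot\|_n$. Let $H_s^0$ consist of the square-integrable members of $H_s$ that are $\langle\cdot,\cdot\rangle$-orthogonal to the square-integrable members of $H_r$ for all $r\subsetneq s$.

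### 2.3. Conditions

**Condition 1.** *On $\mathcal Z$, the density $ff_{\mathbf X}$ of $(T,\mathbf X)$ lies between two positive constants, and $\bar F$ has a positive lower bound.*

**Condition 2.** *For $\mathbf x\in[0,1]^M$ we have $P(C\le1|\mathbf x)=1$, and $\inf_{\mathbf x}P(C=1|\mathbf x)>0$.*

Under these conditions $\nu_n,\mu_n,\nu$ and $\mu$ are measures on $\mathcal Z$ of mass at most one. Since $f_{\mathbf X}\ge\int_0^1ff_{\mathbf X}\,dt$, there is also a $\kappa\in(0,1]$ such that
$$
\kappa\le\frac{d\nu}{d\mathbf z}\le\frac1\kappa
\quad\text{and}\quad
\frac{d\mu}{d\mathbf z}\ge\kappa\qquad\text{almost everywhere on }\mathcal Z. \tag{2.1}
$$

Write $p=p_0+\beta$, where $p_0\ge0$ is an integer and $0<\beta\le1$. Call a function *$p$-smooth* if it has continuous partial derivatives up to order $p_0$ on $\mathcal Z$, and those of order $p_0$ are Hölder continuous with exponent $\beta$.

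**Condition 3.** *The maximum of $\Lambda$ over $H$ is attained at $\alpha^*=\sum_{s\in\mathcal S}\alpha_s^*$, where each $\alpha^*_s\in H_s^0$ is $p$-smooth and $p\ge d/2$.*

### 2.4. Maximum Likelihood Estimation

Fix integers $m>q\ge-1$, and divide $[0,1]$ into $K=K_n$ intervals of equal length. Let $S_n$ be the space of functions that are polynomials of degree at most $m$ on each interval and, when $q\ge0$, have $q$ continuous derivatives. Its dimension $J$ satisfies $K\le J\le(m+1)K$. Whenever Condition 3 is assumed, so is $p\le m+1$. (KST take $m=p_0$.)

Let $G_s$ be the span of the products $\prod_{j\in s}g_j(z_j)$ with $g_j\in S_n$. Put
$$
G=\sum_{s\in\mathcal S}G_s,\qquad G_s^-=\sum_{r\subsetneq s}G_r,\qquad
G_s^0=\{g\in G_s:\langle g,v\rangle_n=0\text{ for all }v\in G_s^-\},
$$
with $G_\emptyset^-=\{0\}$. Least squares projection onto $G_s^-$ gives $G_s=G_s^0+G_s^-$. Hence, by induction on $\#(s)$,
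$$
G=\sum_{s\in\mathcal S}G_s^0, \tag{2.2}
$$
which is the definition of $G$ in KST. The space $G$ is called *identifiable* if $0$ is its only member with $\|g\|_n=0$.

**Condition 4.** $J^{2d}=o(n)$.

**Theorem 1.** *Under Conditions 1, 2 and 4, the following hold with probability tending to one: $G$ is identifiable, $\ell$ has a unique maximizer $\hat\alpha$ in $G$, and $\hat\alpha$ has exactly one representation $\sum_{s\in\mathcal S}\hat\alpha_s$ with $\hat\alpha_s\in G_s^0$.*

**Theorem 2.** *Under Conditions 1–4, with $p\le m+1$,*
$$
\|\hat\alpha-\alpha^*\|=O_P\Big(J^{-p}+\sqrt{J^d/n}\Big)
\quad\text{and}\quad
\|\hat\alpha_s-\alpha_s^*\|=O_P\Big(J^{-p}+\sqrt{J^d/n}\Big),\quad s\in\mathcal S .
$$

If $p>d/2$ and $J$ has exact order $n^{1/(2p+d)}$, then Condition 4 holds and the two terms have the same order. This gives the following.

**Corollary 1.** *Under Conditions 1–3, with $d/2<p\le m+1$ and $J$ of exact order $n^{1/(2p+d)}$, both $\|\hat\alpha-\alpha^*\|$ and $\|\hat\alpha_s-\alpha_s^*\|$, $s\in\mathcal S$, are $O_P(n^{-p/(2p+d)})$.*

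These results contain Theorem 2, Theorem 3 and Corollary 1 of KST, who assume $p>d/2$ and $J^{2d}=o(n^{1-\epsilon})$ for some $\epsilon>0$. We do not require $J\to\infty$. Theorem 1 of KST, that $\Lambda$ has a maximizer in $H$, is neither reproved nor used, since Condition 3 supplies the maximizer.

### 2.5. Other Related Work

KST first bound the error of the maximizer $\alpha_n^*$ of $\Lambda$ over $G$. They then localize $\hat\alpha$ near $\alpha_n^*$ by Bernstein's inequality and a covering argument, and obtain the rate from the score and Hessian in a B-spline basis. Six lemmas of Stone (1994) are quoted or adapted along the way.

The simplest earlier treatment known to us is that of Huang and Stone (1998) and Huang (2001), which builds on Huang (1998) and was extended to penalized splines by Huang and Su (2021). Condition 4 in the form above already appears in that theory. It keeps $\alpha_n^*$ and uses two local concavity arguments, one for $\alpha_n^*-\alpha^*$ and one for $\hat\alpha-\alpha_n^*$. For the components, it uses Stone's lower bound on the norm of a sum of hierarchically orthogonal functions, an empirical version of that bound, and the approximation of each $\alpha_s^*$ from the random space $G_s^0$. Here the single inequality (3.7) replaces the two concavity arguments, and Lemma 3 replaces the three results on components.

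Several ingredients are borrowed.

- The ratio of the supremum norm to the $L_2$ norm, and the bound on the score through an orthonormal basis, are central in Huang's work.
- The second-moment bound for a Gram matrix is standard for series estimates; see Newey (1997).
- Replacing localization by a global bound on the Taylor remainder is the idea of self-concordant analysis. Inequality (3.5) is a scalar bound of the kind in Proposition 1 of Bach (2010). See also Ostrovskii and Bach (2021) and, for intensities, Bleistein et al. (2024).
- Comparison with a product measure, with induction from the maximal sets, goes back to Lemma 3.1 of Stone (1994). Lemma 3 is a version that tolerates inexact orthogonality, which is what allows it to be applied directly to the errors.
- The existence proof is the usual recession argument of convex analysis.

Among recent papers, Ferrere et al. (2026) obtain the stability of the theoretical ANOVA decomposition from a Riesz basis, but do not study rates of estimation. Boulitsakis Logothetis, Wood and Liò (2026) use bracketing entropy to obtain a rate, with a logarithmic factor, for hazard regression over a uniformly bounded class of spline networks in a correctly specified model.

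## 3. Proofs

We write $x\lesssim y$ if $x\le cy$ for a constant $c$ that does not depend on $n$, $J$ or the sample. The Euclidean norm of a vector, or of the array of entries of a matrix, is denoted by $|\cdot|$.

### 3.1. Proof of Theorem 1

Conditions 1, 2 and 4 are in force from here on.

Choose a basis $\psi_0=1,\psi_1,\dots,\psi_{J-1}$ of $S_n$ that is orthonormal for Lebesgue measure. For $s\in\mathcal S$, let $\mathcal B_s$ be the set of products $\prod_{j\in s}\psi_{i_j}(z_j)$ in which every $i_j\ge1$; in particular, $\mathcal B_\emptyset=\{1\}$. These products together form a Lebesgue-orthonormal basis of $G$, and $\bigcup_{r\subset s}\mathcal B_r$ spans $G_s$.

Let $\Phi$ be the vector of all the basis functions, and put $A=\sup_{\mathcal Z}|\Phi|$. If $g=\theta^T\Phi$, then $\|g\|_2=|\theta|$, so
$$
\|g\|_\infty\le A\|g\|_2,\qquad g\in G. \tag{3.1}
$$

**Lemma 1.** $A\lesssim J^{d/2}$.

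*Proof.* All norms on the polynomials of degree at most $m$ are equivalent. Rescaling to an interval of length $1/K$ therefore gives $g(t)^2\lesssim K\int_0^1g^2$ for $g\in S_n$ and $t\in[0,1]$. Fix $t$ and take $g=\sum_i\psi_i(t)\psi_i$. Both $g(t)$ and $\int g^2$ equal $\sum_i\psi_i(t)^2$, so this sum is $\lesssim K\le J$. Hence
$$
|\Phi(\mathbf z)|^2\le\sum_{s\in\mathcal S}\prod_{j\in s}\sum_i\psi_i(z_j)^2\lesssim J^d.\qquad\square
$$

**Lemma 2.** *Let $\rho$ be $\nu$ or $\mu$, and let $a$ be a fixed bounded function. With suprema over $g\in G$ such that $\|g\|_2\le1$,*
$$
\sup|(\rho_n-\rho)(ag)|=O_P\big(\sqrt{J^d/n}\big),\qquad
\sup|(\rho_n-\rho)(g^2)|=O_P\big(J^d/\sqrt n\big).
$$

*Proof.* Let $V$ be a nonrandom vector-valued function with $|V|\le B$ on $\mathcal Z$. Then $\rho_n(V)$ is the average of $n$ independent random vectors, each with mean $\rho(V)$ and length at most $B$. Thus
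$$
E|(\rho_n-\rho)(V)|^2\le B^2/n .
$$
By the Cauchy–Schwarz inequality, the two suprema are at most $|(\rho_n-\rho)(V)|$ for $V=a\Phi$ and $V=\Phi\Phi^T$, respectively. In these cases we may take $B=\|a\|_\infty A$ and $B=A^2$. Now apply Lemma 1 and Markov's inequality. $\square$

Let $\Omega_n$ be the event that no uncensored $Y_i$ is a multiple of $1/K$ and that
$$
\frac\kappa2\|g\|_2^2\le\|g\|_n^2\le\frac2\kappa\|g\|_2^2
\quad\text{and}\quad
\mu_n(g^2)\ge\frac\kappa2\|g\|_2^2\qquad\text{for all }g\in G. \tag{3.2}
$$
The first requirement holds almost surely, because $T$ has a density. So $P(\Omega_n)\to1$ by (2.1), Lemma 2 and Condition 4.

**Lemma 3.** *Suppose $\Omega_n$ occurs. Let $\eta\ge0$, and for each $s\in\mathcal S$ let $h_s\in G_s$ satisfy*
$$
|\langle h_s,v\rangle_n|\le\eta\|v\|_2,\qquad v\in G_s^-.
$$
*Put $h=\sum_sh_s$. Then $\|h_s\|_2\lesssim\|h\|_2+\eta$ for every $s\in\mathcal S$.*

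*Proof.* Let $Q_s$ be the Lebesgue-orthogonal projection onto the span of $\mathcal B_s$. The function $v=h_s-Q_sh_s$ lies in $G_s^-$, and $\|v\|_2\le\|h_s\|_2$. By (3.2),
$$
\frac\kappa2\|h_s\|_2^2\le\|h_s\|_n^2
=\langle h_s,Q_sh_s\rangle_n+\langle h_s,v\rangle_n
\le\Big(\frac2\kappa\|Q_sh_s\|_2+\eta\Big)\|h_s\|_2 .
$$
Since $Q_s$ annihilates $G_r$ unless $r\supset s$, we have $Q_sh_s=Q_sh-\sum_{r\supsetneq s}Q_sh_r$. Therefore
$$
\|h_s\|_2\lesssim\|h\|_2+\eta+\sum_{r\in\mathcal S,\ r\supsetneq s}\|h_r\|_2 .
$$
The last sum is empty when $s$ is maximal in $\mathcal S$. Downward induction on $\#(s)$ completes the proof. $\square$

To prove Theorem 1, suppose $\Omega_n$ occurs. By (3.2), $G$ is identifiable. Also $\ell$ is strictly concave on $G$, since its second derivative at $g$ in a direction $h\ne0$ is $-\mu_n(h^2e^g)<0$.

We claim that, for each nonzero $h\in G$,
$$
\ell(uh)=u\nu_n(h)-\mu_n(e^{uh})\to-\infty\qquad\text{as }u\to\infty .
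$$
If $h>0$ on a set of positive $\mu_n$-measure, then $\mu_n(e^{uh})$ grows exponentially and the claim follows. Otherwise, $h(t|\mathbf X_i)\le0$ for each $i$ and almost every $t<Y_i$. An uncensored $Y_i$ is positive and is not a knot, so $h(Y_i|\mathbf X_i)\le0$ by continuity. By identifiability, at least one of these values is negative. Thus $\nu_n(h)<0$, and the claim again follows.

The closed convex set $\{g\in G:\ell(g)\ge\ell(0)\}$ therefore contains the origin but no ray from it. Since $G$ is finite-dimensional, this set is compact. Hence $\hat\alpha$ exists, and it is unique by strict concavity. It has a representation $\sum_s\hat\alpha_s$ by (2.2). Lemma 3, applied to the difference of two representations with $h=0$ and $\eta=0$, shows that there is only one. $\square$

### 3.2. Proof of Theorem 2

Assume now Condition 3 as well. We use the standard approximation property of tensor product splines (Schumaker, 1981, Theorem 12.8), in the following form:

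> If $a\in H_s$ is $p$-smooth and $p\le m+1$, then there is a constant $c$, independent of $K$, such that $\|g-a\|_\infty\le cK^{-p}$ for some $g\in G_s$.

Accordingly, choose nonrandom functions $\bar\alpha_s\in G_s$ such that
$$
b:=\sum_s\|\bar\alpha_s-\alpha_s^*\|_\infty\lesssim J^{-p}. \tag{3.3}
$$
In particular, $b\lesssim1$. On $\Omega_n$, put
$$
\bar\alpha=\sum_s\bar\alpha_s,\qquad h_s=\hat\alpha_s-\bar\alpha_s,\qquad h=\sum_sh_s=\hat\alpha-\bar\alpha .
$$

Let $w=e^{\alpha^*}$, which lies between two positive constants, and let $U(g)=\nu_n(g)-\mu_n(wg)$ be the score at $\alpha^*$. For $g\in G\subset H$, the function $u\mapsto\Lambda(\alpha^*+ug)$ is maximal at $u=0$, so $\nu(g)=\mu(wg)$. Thus
$$
U(g)=(\nu_n-\nu)(g)-(\mu_n-\mu)(wg).
$$
By Lemma 2, there is a random variable $\sigma=O_P(\sqrt{J^d/n})$ such that
$$
|U(g)|\le\sigma\|g\|_2\quad\text{and}\quad|(\nu_n-\nu)(\alpha_s^*g)|\le\sigma\|g\|_2,\qquad g\in G,\ s\in\mathcal S. \tag{3.4}
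$$

**The sum.** The function $R(x)=e^x-1-x$ is convex and satisfies
$$
R(x)\ge\frac{x^2}{2+|x|},\qquad x\in\mathbb R. \tag{3.5}
$$
For $x\ge0$ this follows from $R(x)\ge x^2/2$. For $x=-y<0$, observe that $(2+y)R(-y)-y^2=(2+y)e^{-y}-2+y$ vanishes at $y=0$ and has derivative $1-(1+y)e^{-y}\ge0$.

Since $e^g=w\{1+g-\alpha^*+R(g-\alpha^*)\}$,
$$
\ell(g)=U(g)-\mu_n\big(wR(g-\alpha^*)\big)+\text{a term not depending on }g.
$$
The inequality $\ell(\hat\alpha)\ge\ell(\bar\alpha)$ therefore reads
$$
\mu_n\big(wR(\hat\alpha-\alpha^*)\big)\le U(h)+\mu_n\big(wR(\bar\alpha-\alpha^*)\big).
$$
By convexity, $2R(h/2)\le R(\hat\alpha-\alpha^*)+R(\alpha^*-\bar\alpha)$. Moreover, $R(x)\lesssim b^2$ for $|x|\le b$, because $b\lesssim1$. Together with (3.4), these facts give
$$
\mu_n\big(wR(h/2)\big)\lesssim\sigma\|h\|_2+b^2. \tag{3.6}
$$
On the other hand, (3.5) and (3.1) give $R(h/2)\ge h^2/(8+2A\|h\|_2)$ everywhere on $\mathcal Z$. Insert this in (3.6) and use (3.2). On $\Omega_n$ we obtain, for a constant $c_1$,
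$$
\|h\|_2^2\le c_1\big(\sigma\|h\|_2+b^2\big)\big(1+A\|h\|_2\big). \tag{3.7}
$$

By Lemma 1 and Condition 4, $A\sigma=O_P(J^d/\sqrt n)=o_P(1)$. So $c_1A\sigma\le1/2$ with probability tending to one, and then (3.7) yields
$$
\|h\|_2^2\le2c_1(\sigma+Ab^2)\|h\|_2+2c_1b^2 .
$$
Solving this quadratic inequality gives $\|h\|_2\lesssim\sigma+Ab^2+b$. Since $p\ge d/2$, we have $Ab\lesssim J^{d/2-p}\le1$. Consequently, with probability tending to one,
$$
\|h\|_2\lesssim\sigma+b. \tag{3.8}
$$

**The components.** Let $v\in G_s^-$. Then $\langle\hat\alpha_s,v\rangle_n=0$ because $\hat\alpha_s\in G_s^0$, and $\nu(\alpha_s^*v)=0$ because $\alpha_s^*\in H_s^0$. Hence
$$
\langle h_s,v\rangle_n=\langle\alpha_s^*-\bar\alpha_s,v\rangle_n-(\nu_n-\nu)(\alpha_s^*v).
$$
By (3.2)–(3.4), on $\Omega_n$,
$$
|\langle h_s,v\rangle_n|\le b\|v\|_n+\sigma\|v\|_2\lesssim(\sigma+b)\|v\|_2 .
$$
Lemma 3 and (3.8) now show that $\|h_s\|_2\lesssim\sigma+b$ for all $s\in\mathcal S$, with probability tending to one. On the same event, (2.1) and (3.3) give
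$$
\|\hat\alpha_s-\alpha_s^*\|\le\kappa^{-1/2}\|h_s\|_2+b\lesssim\sigma+J^{-p}.
$$
Since $\sigma=O_P(\sqrt{J^d/n})$, this is the asserted bound for the components. Summing over $s\in\mathcal S$ gives the bound for $\|\hat\alpha-\alpha^*\|$. $\square$
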